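# Symmetry Breaking in Optimal Designs for the Prediction of Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider random coefficient regression models with $t$ exchangeable treatments and a control, in which an individual may receive several treatments. We ask whether groups that differ only in the labels of the treatments should have equal sizes. For the prediction of individual treatment effects this holds for the *D*- and *E*-criteria and fails for every Kiefer criterion between them. For the *A*-criterion the ranking of equireplicate designs can be exactly the reverse of their ranking for estimation. We determine non-symmetric optimal designs and deduce that the computation of *A*-optimal approximate designs is NP-hard. Symmetric designs lose little if the random effects are uncorrelated. For correlated random effects their worst-case efficiency is exactly $1/t$.

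## 1 Introduction

Multiple group random coefficient regression (RCR) models describe trials in which the effect of a treatment varies between individuals. Prus (2018a) optimized the group sizes in such a trial for the prediction of all treatment effects at all individuals. There each individual stays on one treatment or on the control, and the treatment groups are assumed to be of equal size. This paper examines the principle behind that assumption: may groups that differ only by a relabelling of the treatments always be given equal sizes?

For *estimation* the answer is yes. The usual criteria are convex in the design weights, so averaging over relabellings does no harm (Pukelsheim (1993), ch. 13). The same idea underlies the optimality of balanced block designs (Kiefer (1975)) and of their versions with a control (Hedayat and Majumdar (1985)). An exception to the usual convexity properties arises if only interblock information is used (Christof and Pukelsheim (1985)).

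Designs for *prediction* were studied by Gladitz and Pilz (1982) for known population parameters. For unknown population parameters and a common regimen for all individuals, see Prus and Schwabe (2016), Harman and Prus (2018) and Prus (2018b). Two-group models and models with one observation per individual are treated in Prus (2018c, 2023a, 2023b). For general multiple group models, Prus (2020) proved the convexity of the linear and *D*-criteria for estimation and left prediction open. To our knowledge, the validity of the symmetry principle for prediction has not been examined.

We keep the random effects model of Prus (2018a) and let an individual divide its observations among the treatments and the control. The principle then fails for the *A*-criterion, even if every such division is permitted. For large variances the balanced designs are the worst equireplicate designs, and the optimum is attained by partitions of the set of treatments whenever these exist. As a consequence, optimizing *continuous* weights on an explicitly listed design region is NP-hard. In contrast, the hardness results for the *A*-criterion in Li (2025) and Bansal and Xu (2026) concern integer designs. We also determine the Kiefer criteria for which the principle holds, and the largest loss it can cause under the *A*-criterion.

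Section 2 introduces the model and Section 3 the mean squared error matrix. Section 4 contains the results on optimal designs and a numerical example. Section 5 discusses them. The longer proofs are in the Appendix.

## 2 Model Specification

There are $N$ individuals, treatments $1,\dots,t$ with $t\ge2$, and a control labelled $0$. Each individual is observed $K$ times. An observation at individual $i$ has the form
$$Y=\mathbf f(j)^\top\theta_i+\varepsilon,\qquad \theta_i=(\mu_i,\alpha_{1i},\dots,\alpha_{ti})^\top,$$
where $\mathbf f(0)=(1,\mathbf 0^\top)^\top$ for the control and $\mathbf f(j)=(1,\mathbf e_j^\top)^\top$ for treatment $j$. The vectors $\theta_i$ have unknown mean $\theta_0$ and covariance matrix $\sigma^2\mathbf D$. The errors have mean zero and variance $\sigma^2$. All errors and all vectors $\theta_i$ are uncorrelated with each other. We set $\sigma^2=1$. Except in Theorem 7 b), we take
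$$\mathbf D=\text{block-diag}(u,\,v\,\mathbb I_t),\qquad u,v>0,\qquad b:=v/u.$$

A *regimen* is a vector $k=(k_0;k_1,\dots,k_t)$ of non-negative integers with sum $K$. It prescribes $k_j$ observations under $j$. Individuals with the same regimen form a group. The parallel group trial of Prus (2018a) uses the $J=t+1$ regimens with a single non-zero entry.

A design region $\mathcal X$ is a set of regimens. An approximate design $\xi$ assigns weights $w_k\ge0$ with sum $1$ to the regimens in $\mathcal X$. It is exact if all group sizes $Nw_k$ are integers. A bar denotes the average with respect to $\xi$, for example $\bar S=\sum_kw_kS_k$.

Regions and designs are called *symmetric* if they are invariant under all permutations of the treatments. The average of $\xi$ over these permutations is denoted by $\xi^{\rm sym}$. We write $\mathbf 1$ for a vector of ones, $|\cdot|$ for the Euclidean norm and $\preceq$ for the Loewner order.

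## 3 Estimation and Prediction

Let $L=(\mathbf 0\ \vdots\ \mathbb I_t)$. We consider the best linear unbiased estimator of the mean treatment effects $\Psi_0=L\theta_0$ and the best linear unbiased predictor of the vector $\Psi$ that stacks $L\theta_1,\dots,L\theta_N$. Put
$$M_k=\sum_{j=0}^tk_j\mathbf f(j)\mathbf f(j)^\top,\qquad S_k=(\mathbb I+\mathbf D^{1/2}M_k\mathbf D^{1/2})^{-1},\qquad R_k=\mathbb I-S_k,$$
and $H=\mathbf D^{1/2}L^\top L\mathbf D^{1/2}$. The matrix $\bar R$ is non-singular exactly if the control and all treatments occur in the design. Otherwise $\Psi_0$ is not estimable, and all criteria are set to $\infty$.

The first lemma is a standard consequence of Henderson (1975) and holds for every positive definite $\mathbf D$. We write $S_i$ for the matrix $S_k$ of individual $i$.

**Lemma 1.** *For an exact design,*
$$\operatorname{Cov}(\hat\Psi_0)=\tfrac1NL\mathbf D^{1/2}\bar R^{-1}\mathbf D^{1/2}L^\top,\qquad \operatorname{Cov}(\hat\Psi-\Psi)=(\mathbb I_N\otimes L\mathbf D^{1/2})\,\Omega^{-1}(\mathbb I_N\otimes L\mathbf D^{1/2})^\top,$$
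*where*
$$\Omega=\operatorname{Diag}_{i=1}^N(S_i^{-1})-\tfrac1N\mathbf 1\mathbf 1^\top\otimes\mathbb I,\qquad \Omega^{-1}=\operatorname{Diag}_{i=1}^N(S_i)+\tfrac1N\big(S_i\bar R^{-1}S_{i'}\big)_{i,i'}.$$

*Proof.* The joint mean squared error matrix of estimator and predictor is the inverse of the coefficient matrix of the mixed model equations. In the coordinates $\mathbf D^{-1/2}\theta_i$, $i=0,\dots,N$, this coefficient matrix has diagonal blocks $N\mathbb I,S_1^{-1},\dots,S_N^{-1}$. It has blocks $-\mathbb I$ in the positions $(0,i)$ and $(i,0)$ for $i\ge1$, and zeros elsewhere. Block inversion gives the result. ∎

For a regimen $k$ we define the vectors $s,\rho\in\mathbb R^t$ and the number $\gamma$ by
$$s_j=\frac1{1+vk_j},\qquad \rho_j=1-s_j,\qquad \gamma=\frac1{b+vk_0+\mathbf 1^\top\rho}.$$
The lower right block of $S_k^{-1}$ is $\operatorname{diag}(s)^{-1}$, and its Schur complement is $1/(b\gamma)$. Hence
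$$S_k=\begin{pmatrix}\gamma b&-\gamma\sqrt b\,\rho^\top\\-\gamma\sqrt b\,\rho&P_k\end{pmatrix},\qquad P_k=\operatorname{diag}(s)+\gamma\rho\rho^\top.\tag{1}$$

## 4 Optimal Design

### 4.1 *A*-criterion

The *A*-criteria for estimation and prediction are the traces of the two matrices in Lemma 1:
$$A_{\Psi_0}(\xi)=\tfrac1N\operatorname{tr}(H\bar R^{-1}),\qquad A_\Psi(\xi)=N\operatorname{tr}(H\bar S)+T(\xi),\qquad T(\xi)=\operatorname{tr}\big(\bar R^{-1}\,\overline{SHS}\big).\tag{2}$$
We use the same formulas for approximate designs. Substituting $S=\mathbb I-R$ gives
$$T(\xi)=\operatorname{tr}(H\bar R^{-1})-2\operatorname{tr}H+\operatorname{tr}\big(\bar R^{-1}\,\overline{RHR}\big).\tag{3}$$

In the parallel group trial $R_k=z_kz_k^\top$ for $t+1$ linearly independent vectors $z_k$. Then $z_k^\top\bar R^{-1}z_k=1/w_k$, the last term of (3) is constant, and $A_\Psi$ is convex. Thus the equal group sizes in Prus (2018a) cause no loss.

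We now consider *two-level regions*. Fix integers $k_0\ge1$ and $q,q'\ge0$ with $q\ne q'$, and let $2\le r\le t-2$. The region consists of all regimens with $k_0$ control observations, $q'$ observations under each of $r$ treatments and $q$ under each of the others. We identify a regimen with its *block* of $r$ treatments and with the indicator vector $x\in\{0,1\}^t$ of this block. For a design put
$$\pi=\bar x,\qquad\Lambda=\overline{xx^\top},\qquad\Delta=\pi-\tfrac rt\mathbf 1.$$

- A design is *equireplicate* if $\Delta=0$.
- It is *balanced* if, in addition, all off-diagonal entries of $\Lambda$ are equal. Examples are the unique symmetric design and balanced incomplete block designs.
- A *partition design* gives weight $r/t$ to each of $t/r$ disjoint blocks.

The following numbers are the same for all regimens of the region:
$$\varsigma=\frac1{1+vq}+\frac1{1+vq'},\qquad \delta=\frac1{1+vq}-\frac1{1+vq'},\qquad h=\gamma\delta^2,$$
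$$\kappa=2(1-\varsigma)-\gamma|\rho|^2,\qquad g=\tfrac1t\big(|s|^2-\kappa\,\mathbf 1^\top\rho\big).$$

**Theorem 1.** *For all equireplicate designs on a two-level region,*
$$A_\Psi(\xi)=c+N g\,A_{\Psi_0}(\xi),\tag{4}$$
*where $c$ does not depend on $\xi$. Among these designs, $A_{\Psi_0}$ is minimized exactly by the balanced designs. If $r$ divides $t$, it is maximized exactly by the partition designs.*

The proof is in Appendix A.1.

The slope $g$ takes both signs. If $v^2qq'\le1$, then $\varsigma\ge1$, so $\kappa<0$ and $g>0$. If $v\min(q,q')\ge3$ and $vk_0\ge t$, then $s_j\le\frac14$ and $\gamma|\rho|^2\le\frac12$. In this case $\kappa\ge\frac12$ and $g\le\frac1{16}-\frac38<0$.

For $g<0$, prediction ranks the equireplicate designs in exactly the opposite order to estimation. Equal weights on the cyclic shifts of $\{1,\dots,r\}$ give an equireplicate design with $\Lambda_{12}\neq\Lambda_{13}$. Hence no balanced design is *A*-optimal for prediction if $g<0$.

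The next result includes designs with unequal replications. We measure the distance from the partition designs by
$$d(\xi)=|\Delta|^2+d_0,\qquad d_0=\sum_{j,l}\Lambda_{jl}(\pi_j-\Lambda_{jl})=r|\pi|^2-\operatorname{tr}\Lambda^2.\tag{5}$$
All summands are non-negative.

**Lemma 2.** *If $d=d(\xi)<1/(4t^3)$, the support of $\xi$ contains a partition of the treatments. The weights of its blocks differ from $r/t$ by at most $|\Delta|+2t^2d$, and all other blocks have total weight at most $2t^3d$. In particular, $d=0$ holds exactly for partition designs.*

*Proof.* We have $\pi_j>1/t$ for all $j$. Put $\mathcal B_j=\{l:\Lambda_{jl}>\pi_j/2\}$, which contains $j$. By (5), $\pi_j-\Lambda_{jl}\le2td$ for $l\in\mathcal B_j$ and $\Lambda_{jl}\le2td$ for $l\notin\mathcal B_j$. So the blocks that contain $j$ and differ from $\mathcal B_j$ have total weight at most $2t^2d<1/(2t)$. Therefore $\mathcal B_j$ is a block of weight greater than $1/(2t)$. This forces $\mathcal B_l=\mathcal B_j$ for all $l\in\mathcal B_j$. Thus the distinct sets $\mathcal B_j$ form a partition, and the bounds follow. ∎

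**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $r$ divide $t$, $k_0\ge\min(q,q')$ and $v\min(q,q')\ge t^{c_0}$. Let $A^*$ be the value of $A_\Psi$ at a partition design. Then, for all $u$ and $N$ and every design on the two-level region,*
$$A_\Psi(\xi)\ge A^*+v\,h^2\,d(\xi).\tag{6}$$
*In particular, the A-optimal designs for prediction are exactly the partition designs.*

The proof is in Appendix A.2.

The next lemma allows us to remove the restriction to a two-level region.

**Lemma 3.** *Let $k^*$ have positive entries. Let $\mathcal O$ be the set of its relabellings and $\nu<1$ the largest eigenvalue of $S_{k^*}$. Suppose that*
$$N(\operatorname{tr}P_k-\operatorname{tr}P_{k^*})>\frac{\nu}{(1-\nu)^2}\operatorname{tr}P_{k^*}\quad\text{for all regimens }k\notin\mathcal O.\tag{7}$$
*Then every design with positive weight outside $\mathcal O$ has a larger value of $A_\Psi$ than some design on $\mathcal O$.*

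*Proof.* Write $\xi=(1-\omega)\xi'+\omega\xi''$ with $\xi'$ on $\mathcal O$, $\xi''$ outside $\mathcal O$ and $\omega>0$. Since $\bar R(\xi')\succeq(1-\nu)\mathbb I$,
$$\bar R(\xi)\preceq\Big(1-\omega+\frac\omega{1-\nu}\Big)\bar R(\xi'),\qquad \overline{SHS}(\xi)\succeq(1-\omega)\,\overline{SHS}(\xi').$$
Hence $T(\xi)\ge(1-\frac\omega{1-\nu})T(\xi')$. Moreover, $T(\xi')\le v\nu\operatorname{tr}P_{k^*}/(1-\nu)$. As $\operatorname{tr}(HS_k)=v\operatorname{tr}P_k$, (2) and (7) give $A_\Psi(\xi)>A_\Psi(\xi')$. ∎

**Theorem 3.** *Let $K=k_0+tq+r$, where $k_0,q\ge1$, $2\le r\le t-2$ and*
$$k_0(k_0-1)<tq(q+1)<k_0(k_0+1).\tag{8}$$
*Let $\mathcal X$ contain all regimens with $K$ observations. There is a $v_0$ such that the following hold for all $u,v\ge v_0$ and all $N$.*

*a) No symmetric design is A-optimal for prediction.*

*b) If $r$ divides $t$, the A-optimal designs are exactly the partition designs of the two-level region with parameters $k_0$, $q$, $q'=q+1$ and $r$.*

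*Proof.* By (1), as $u,v\to\infty$,
$$v\operatorname{tr}P_k\to\frac t{k_0}+\sum_{j=1}^t\frac1{k_j}$$
for every regimen, with the convention $1/0=\infty$. Put $\lambda=1/(q(q+1))$. Over the positive integers, $1/n+\lambda n$ is minimal exactly at $q$ and $q+1$. By (8), $t/n+\lambda n$ is minimal exactly at the given $k_0$. So the limit is minimized exactly on the stated two-level region.

For $k^*$ in this region and large $u,v$, the left side of (7) is therefore at least a positive constant times $1/v$. The right side is $o(1/v)$ because $\nu\to0$. Thus Lemma 3 applies for all $N$. Part a) now follows from Theorem 1, as $g<0$ for large $v$. Part b) follows from Theorem 2. ∎

For given $t\ge4$ and $q$, condition (8) determines $k_0=\sqrt t\,q+O(1)$, unless $tq(q+1)$ is a product of consecutive integers. The exceptional $q$ solve a Pell-type equation and have density zero. The values of $K$ covered by part a) thus have density $(t-3)/(t+\sqrt t)$, which tends to $1$ with $t$.

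**Example 1.** Let $t=4$, $K=8$, $N=100$ and $u=v=5$, and permit all regimens. The smallest value of $\operatorname{tr}P_k$ is $0.7251$, attained at $(2;2,2,1,1)$ and its relabellings. The next value is $0.7408$, attained at $(3;2,1,1,1)$. By (1), $\nu\le\frac16+\gamma(b+|\rho|^2)<0.446$. So the left side of (7) exceeds $1.5$ and the right side is below $1.1$.

Since $g\approx-1.09$, no symmetric design is *A*-optimal. Two groups of 50 individuals with the regimens $(2;2,2,1,1)$ and $(2;1,1,2,2)$ do better than equal weights on all six relabellings. The difference in $A_\Psi$ is only about $9\cdot10^{-7}$. We return to the size of the loss in Section 4.3.

**Theorem 4.** *Fix $N$ and rational $u,v>0$. Given a list $\mathcal X$ of regimens, with entries in unary, and a rational number $A^*$, it is NP-hard to decide whether some approximate design on $\mathcal X$ has $A_\Psi\le A^*$. Unless $\mathrm P=\mathrm{NP}$, the optimal value cannot be computed within an error $\eta$ in time polynomial in the input size and $1/\eta$.*

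*Proof.* It is NP-complete to decide whether a given family of three-element subsets of $\{1,\dots,t\}$ contains a partition (Garey and Johnson (1979), problem SP2). We may assume that $t\ge6$ is divisible by $3$ and that $c_0$ is an integer. Take $r=3$, $k_0=q=\lceil t^{c_0}/v\rceil$ and $q'=q+1$. Let $\mathcal X$ consist of the regimens whose blocks belong to the family.

The value $A^*$ of Theorem 2 is rational and computable in polynomial time, see (9) below. If the family contains a partition, the optimal value on $\mathcal X$ is $A^*$. Otherwise Lemma 2 and (6) show that it is at least $A^*+vh^2/(4t^3)$. Finally, $1/h$ is bounded by a polynomial in $t$. ∎

### 4.2 *D*- and *E*-criterion

For an exact design, $D_\Psi$ is the logarithm of the determinant of $\operatorname{Cov}(\hat\Psi-\Psi)$, and $E_\Psi$ is its largest eigenvalue.

**Theorem 5.** *a) Up to a constant, $D_\Psi(\xi)=N\,\overline{\ln\det S}-\ln\det\bar R$.*

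*b) For $\lambda>0$, the inequality $E_\Psi(\xi)<\lambda$ holds if and only if $S_k^{-1}\succ H/\lambda$ on the support of $\xi$ and*
$$\sum_{k:\,w_k>0}w_k\,(S_k^{-1}-H/\lambda)^{-1}\prec\mathbb I.$$

*Proof.* a) By Jacobi's identity, the principal minor of $\Omega^{-1}$ for the treatment effects is $\det\Omega_{00}/\det\Omega$. Here $\Omega_{00}=(1+Ku)\mathbb I_N-\frac1N\mathbf 1\mathbf 1^\top$ is the intercept block, which does not depend on the design. The matrix determinant lemma gives $\det\Omega=\det\bar R\,\prod_i\det S_i^{-1}$.

b) By Lemma 1, $E_\Psi<\lambda$ is equivalent to $\Omega\succ\mathbb I_N\otimes H/\lambda$, that is, to
$$\operatorname{Diag}_{i=1}^N(S_i^{-1}-H/\lambda)\succ\tfrac1N(\mathbf 1\otimes\mathbb I)(\mathbf 1\otimes\mathbb I)^\top.$$
Taking Schur complements gives the stated conditions. ∎

For approximate designs we define $D_\Psi$ by part a), and $E_\Psi$ as the infimum of the numbers $\lambda$ that satisfy the conditions in part b). Then $D_\Psi$ is convex and the sets $\{E_\Psi<\lambda\}$ are convex. Both criteria are invariant under relabelling. Consequently,
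$$D_\Psi(\xi^{\rm sym})\le D_\Psi(\xi),\qquad E_\Psi(\xi^{\rm sym})\le E_\Psi(\xi)\qquad\text{for every }\xi.$$

The two criteria correspond to the limits $p\to0$ and $p\to\infty$ of Kiefer's criteria
$$\Phi_p=\Big(\tfrac1{Nt}\operatorname{tr}\big[\operatorname{Cov}(\hat\Psi-\Psi)^p\big]\Big)^{1/p}.$$
The next theorem shows that the symmetry principle holds at these two ends only.

**Theorem 6.** *Let $0<p<\infty$, $t\ge3$ and $u,v>0$. There are $N$, $K$ and a symmetric region whose only symmetric design is exact and has a larger value of $\Phi_p$ than another exact design on that region.*

The proof is in Appendix A.3.

### 4.3 Efficiency of symmetric designs

We call $\mathbf D$ *exchangeable* if it is positive definite and invariant under permutations of the treatments. This allows the treatment effects to be correlated with each other and with the intercept.

**Theorem 7.** *a) For $\mathbf D=\text{block-diag}(u,v\,\mathbb I_t)$ and every design $\xi$,*
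$$A_\Psi(\xi^{\rm sym})\le\Big(1+\frac{c_b}N\Big)A_\Psi(\xi),\qquad c_b=1+\frac{4\max(1,b)}{3t}.$$

*b) Let $N\ge3$. For every exchangeable $\mathbf D$ and every design $\xi$,*
$$A_\Psi(\xi^{\rm sym})\le t\,A_\Psi(\xi).$$
*For each such $N$ and each $t\ge2$, the A-efficiency of the best symmetric design has infimum exactly $1/t$ over all $K$, symmetric regions and exchangeable $\mathbf D$.*

The proof is in Appendix A.4.

## 5 Discussion and Conclusions

Equal sizes for relabelled groups are justified for the *D*- and *E*-criteria on every symmetric region, and for the *A*-criterion in parallel group trials. If individuals receive several treatments, *A*-optimal prediction becomes a combinatorial problem even for continuous weights. In the situation of Theorem 3 b), the optimal design needs only $t/r$ groups, whereas the symmetric design on the same two-level region needs $\binom tr$.

For uncorrelated random effects the numerical gain from breaking the symmetry is small, and Theorem 4 concerns optimization to high accuracy. Indeed, the proof of Theorem 7 a) gives a convex function whose minimizer is *A*-optimal up to the factor $1+c_b/N$. For correlated random effects the loss from symmetry can approach the factor $t$, however large $N$ is. Our extremal example uses a restricted region and treatments that almost remove the differences between individuals.

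We have not evaluated the constant $c_0$. The optimal designs when neither $r$ nor $t-r$ divides $t$ remain to be found, as does the worst-case efficiency when all regimens are permitted.

## A Appendix

### A.1 Proof of Theorem 1

On a two-level region $\gamma$, $|\rho|^2$ and $\operatorname{tr}P_k$ are constant. Put
$$\gamma_0=\frac1{vk_0+\mathbf 1^\top\rho},\qquad\beta=\gamma_0-\gamma=\frac{\gamma^2b}{1-\gamma b},\qquad\Gamma=\Lambda-\pi\pi^\top.$$
Then $\Gamma\mathbf 1=0$, and the covariance matrix of $\rho$ under $\xi$ is $\delta^2\Gamma$.

By (1), the Schur complement of the upper left entry of $\bar R$ is $C=\mathbb I-\bar P-\beta\bar\rho\bar\rho^\top$. Block inversion gives
$$LS_k\bar R^{-1}S_kL^\top=\beta\rho\rho^\top+U_kC^{-1}U_k^\top,\qquad U_k=P_k+\beta\rho\bar\rho^\top.$$
With $B=\overline{U^\top U}$ we obtain
$$A_{\Psi_0}=\frac vN\operatorname{tr}C^{-1},\qquad A_\Psi=v\big(N\operatorname{tr}P_k+\beta|\rho|^2+\operatorname{tr}(C^{-1}B)\big).\tag{9}$$

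Let $s^2$ denote the entrywise square of $s$, and put $m=s-s^2$. Since $s_j$ takes only two values,
$$s_j^2=\varsigma s_j-\frac1{(1+vq)(1+vq')}.\tag{10}$$
Hence $m$ equals $(\varsigma-1)\rho$ plus a constant vector. Further,
$$P_k\rho=m+\gamma|\rho|^2\rho,\qquad P_k^2=\operatorname{diag}(s^2)+\gamma(m\rho^\top+\rho m^\top)+\gamma^2|\rho|^2\rho\rho^\top.$$
Averaging yields, for every design on the region,
$$C=C_0-h\Gamma,\qquad B=B_0-\kappa h\Gamma,\tag{11}$$
where
$$C_0=\operatorname{diag}(\bar\rho)-\gamma_0\bar\rho\bar\rho^\top,\qquad B_0=\operatorname{diag}(\overline{s^2})+\gamma_0(\bar m\bar\rho^\top+\bar\rho\bar m^\top)+\gamma_0^2|\rho|^2\bar\rho\bar\rho^\top.$$
The matrices $C_0$ and $B_0$ depend on the design only through $\pi$.

Now let $\xi$ be equireplicate. Then $C_0$ and $B_0$ are fixed combinations of $\mathbb I$ and $\mathbf 1\mathbf 1^\top$. On $\mathbf 1^\perp$ they act as the scalars $\rho_*=\mathbf 1^\top\rho/t$ and $|s|^2/t=g+\kappa\rho_*$. Let $\eta_1,\dots,\eta_{t-1}$ be the eigenvalues of $\Gamma$ on $\mathbf 1^\perp$. By (11),
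$$\operatorname{tr}C^{-1}=\text{const}+\sum_l\frac1{\rho_*-h\eta_l},\qquad\operatorname{tr}(C^{-1}B)=\text{const}+g\sum_l\frac1{\rho_*-h\eta_l}.$$
This proves (4).

The sum $\sum_l\eta_l=r-r^2/t$ is fixed. By strict convexity, $\operatorname{tr}C^{-1}$ is minimal exactly if all $\eta_l$ are equal, which means that $\xi$ is balanced.

The matrix $\Lambda$ has non-negative entries and row sums $r^2/t$, so $0\le\eta_l\le r^2/t$. All $\eta_l$ lie in $\{0,r^2/t\}$ exactly if $\operatorname{tr}\Lambda^2=r^3/t$. By (5) and Lemma 2 this characterizes the partition designs. If they exist, strict convexity shows that they are the only maximizers. ∎

### A.2 Proof of Theorem 2

Put $\tau=1/(1+v\min(q,q'))\le t^{-c_0}$ and take $c_0\ge2$. The assumptions give
$$\gamma\le\gamma_0\le\tau,\qquad|\delta|\le\tau\le\varsigma\le2\tau,\qquad h\le\tau^3.$$
In this proof $O(y)$ denotes a scalar or matrix with entries bounded in absolute value by $t^cy$. Here $c$ is an absolute constant that does not depend on $c_0$. We write $O_2(y)$ if the bound also holds for all first and second partial derivatives.

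The matrices $\mathbb I-C_0$ and $\mathbb I-C$ have norm at most $(2t+1)\tau\le9/16$, so all inverses below are uniformly bounded. By choosing $c_0$ large we can make each of the finitely many terms $O(\tau)$ as small as needed.

Put $X=C_0^{-1}(B_0-\kappa C_0)C_0^{-1}$. By (11), $B=\kappa C+(B_0-\kappa C_0)$. The resolvent identity gives the exact expansion
$$\operatorname{tr}(C^{-1}B)=F_0+hF_1+h^2F_2,\tag{12}$$
$$F_0=\operatorname{tr}(C_0^{-1}B_0),\qquad F_1=\operatorname{tr}(\Gamma X),\qquad F_2=\operatorname{tr}(\Gamma C^{-1}\Gamma X).$$
A star denotes the common value at the partition designs.

*Step 1: $F_0\ge F_0^*$.* Using (10), regard $F_0$ as a function of $a=\bar s/\tau\in[0,1]^t$. For $W=\mathbb I-C_0$ we have
$$W=\operatorname{diag}(\bar s)+\gamma_0\mathbf 1\mathbf 1^\top+O_2(\tau^2),$$
$$B_0=\operatorname{diag}(\overline{s^2})+\gamma_0(\bar s\mathbf 1^\top+\mathbf 1\bar s^\top)+\gamma_0^2|\rho|^2\mathbf 1\mathbf 1^\top+O_2(\tau^3).$$
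In particular $W=O_2(\tau)$ and $B_0=O_2(\tau^2)$. Since $C_0^{-1}=\mathbb I+W+W^2C_0^{-1}$,
$$F_0=\operatorname{tr}B_0+\operatorname{tr}(WB_0)+O_2(\tau^4).$$
We compute $\operatorname{tr}B_0$ from the definition of $B_0$, and $\operatorname{tr}(WB_0)$ from the two expansions. Up to affine functions of $a$,
$$\operatorname{tr}B_0=-2\gamma_0|\bar s|^2+O_2(\tau^4),\qquad\operatorname{tr}(WB_0)=(\varsigma+2\gamma_0)|\bar s|^2+O_2(\tau^4).$$
The Hessian of $F_0$ is therefore $2\varsigma\tau^2\mathbb I+O(\tau^4)$, which is positive definite. So $F_0$ is a convex and permutation invariant function of $\pi$. Under the constraint $\mathbf 1^\top\pi=r$ it is minimal at $\Delta=0$.

*Step 2: $F_1\ge F_1^*+|\Delta|^2$.* We have $\kappa=2+O(\tau)$, and $|\partial a_j/\partial\pi_j|=|\delta|/\tau\le1$. Hence $X=-2\mathbb I+Z(\pi)$ with $Z=O_2(\tau)$.

The symmetric matrix $Z(\pi)$ is equivariant under permutations of the treatments. Its linear Taylor term at $\frac rt\mathbf 1$ can thus involve, in the entry $(j,l)$, only $\Delta_j+\Delta_l$ and $\mathbf 1^\top\Delta=0$. This gives
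$$Z(\pi)=z_0\mathbb I+z_1\mathbf 1\mathbf 1^\top+z_2\operatorname{diag}(\Delta)+z_3(\mathbf 1\Delta^\top+\Delta\mathbf 1^\top)+O(\tau|\Delta|^2)$$
with constants $z_0,\dots,z_3=O(\tau)$. Now use
$$\Gamma\mathbf 1=0,\qquad\operatorname{tr}\Gamma=r-\frac{r^2}t-|\Delta|^2,\qquad\sum_j\Delta_j\Gamma_{jj}=\sum_j\Delta_j\pi_j(1-\pi_j)=O(|\Delta|^2).$$
We obtain $F_1=F_1^*+(2+O(\tau))|\Delta|^2$.

*Step 3: $F_2=F_2^*+2d_0+O(|\Delta|^2)+O(\tau d)$.* Write $F_2=-2\operatorname{tr}\Gamma^2+\psi(\Lambda)$. By (5),
$$\operatorname{tr}\Gamma^2=r|\pi|^2-d_0-2\Delta^\top\Gamma\Delta-|\pi|^4=(\operatorname{tr}\Gamma^2)^*-d_0+O(|\Delta|^2).$$
Taking $\pi$ to be the diagonal of $\Lambda$, we regard $\psi$ as a function on all symmetric matrices with entries in $[0,1]$. It is permutation invariant and satisfies $\psi=O_2(\tau)$. It remains to show that $\psi(\Lambda)-\psi^*=O(\tau d)$. This is immediate if $d\ge1/(4t^3)$.

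Otherwise let $\Lambda^*$ belong to the partition found in Lemma 2. Summing over its blocks, we have
$$\Lambda-\Lambda^*=\sum_{\mathcal B}\big(w_{\mathcal B}-\tfrac rt\big)x_{\mathcal B}x_{\mathcal B}^\top+O(d),\qquad\sum_{\mathcal B}\big(w_{\mathcal B}-\tfrac rt\big)=O(d).$$
Any two of these blocks are interchanged by a permutation that fixes $\Lambda^*$. So the derivative of $\psi$ at $\Lambda^*$ takes the same value in all directions $x_{\mathcal B}x_{\mathcal B}^\top$. The linear Taylor term is therefore $O(\tau d)$. By Lemma 2 the remainder is $O(\tau(|\Delta|+d)^2)=O(\tau d)$.

Inserting the three steps into (9) and (12) gives
$$\frac{A_\Psi(\xi)-A^*}v\ge h|\Delta|^2+h^2\big(2d_0+O(|\Delta|^2)+O(\tau d)\big).$$
Since $h\le\tau^3$, the right side is at least $h^2d$ if $c_0$ is large enough. ∎

### A.3 Proof of Theorem 6

Let the region consist of all relabellings of $(k_0;n,2n,\ell n,\dots,\ell n)$, with integers $\ell>2$, $n$ and $k_0$ to be chosen. Let $c_j\in\mathbb R^3$ contain the proportions of individuals that receive treatment $j$ exactly $n$, $2n$ and $\ell n$ times. Every design has $\sum_jc_j=(1,1,t-2)^\top$. In the unique symmetric design all $c_j$ equal $c=(1,1,t-2)^\top/t$.

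Fix an exact design and let $k_0\to\infty$. By (1), $S_k\to\text{block-diag}(0,\operatorname{diag}(s))$. By Lemma 1 and the Sherman–Morrison formula, $\operatorname{Cov}(\hat\Psi-\Psi)$ converges, after reordering, to a block diagonal matrix with blocks
$$n^{-1}(Y_j+\tau\Pi)^{-1},\qquad j=1,\dots,t,\qquad\tau=\frac1{vn},\qquad\Pi=\mathbb I_N-\tfrac1N\mathbf 1\mathbf 1^\top.$$
Here $Y_j$ is diagonal with entries $1,2,\ell$ in the proportions $c_j$.

Let $f(y)=y^{-p}$. Write $f'[y,y']$ for the divided difference of $f'$, with $f'[y,y]=f''(y)$. For $Y=\operatorname{diag}(y_i)$, the Daleckii–Krein formula (Bhatia (1997), Section V.3) gives
$$\operatorname{tr}f(Y+\tau\Pi)=\sum_if(y_i)+\tau\sum_i\Pi_{ii}f'(y_i)+\frac{\tau^2}2\sum_{i,i'}\Pi_{ii'}^2\,f'[y_i,y_{i'}]+O(\tau^3).$$
We have $\Pi_{ii'}^2=N^{-2}$ for $i\ne i'$, and $\Pi_{ii}^2=N^{-2}+1-2/N$. Terms linear in $c_j$ sum to a constant over $j$. Hence
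$$\sum_j\operatorname{tr}f(Y_j+\tau\Pi)=\text{const}+\frac{\tau^2}2\sum_jc_j^\top\mathcal Lc_j+O(\tau^3),\tag{13}$$
where $\mathcal L=(f'[y,y'])_{y,y'\in\{1,2,\ell\}}$ and the constant does not depend on the design.

The upper left $2\times2$ block of $\mathcal L$ has diagonal entries $p(p+1)$ and $p(p+1)2^{-p-2}$, and off-diagonal entry $p(1-2^{-p-1})$. Its determinant is negative, because $\sinh((p+1)\vartheta)>(p+1)\sinh\vartheta$ for $\vartheta=\frac12\ln2$. The third row and column of $\mathcal L$ tend to zero as $\ell\to\infty$. So we can fix $\ell$ and a rational vector $e$ with $\mathbf 1^\top e=0$ and $e^\top\mathcal Le<0$. We scale $e$ so that $c\pm e$ have positive entries.

Take $c_1=c+e$, $c_2=c-e$ and $c_j=c$ for $j\ge3$. Splitting the third entry of each $c_j$ into $t-2$ equal parts gives the rows of a rational doubly stochastic matrix. By Birkhoff's theorem it is a rational convex combination of permutation matrices. Thus a design with rational weights has these proportions.

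Fix $N$ such that this design and the symmetric design are both exact. Their values in (13) differ by $\tau^2e^\top\mathcal Le+O(\tau^3)$, which is negative for large $n$. Fix such an $n$. The strict inequality persists for all sufficiently large $k_0$. ∎

### A.4 Proof of Theorem 7

*Part a).* With $V=\overline{(S-\bar S)H(S-\bar S)}$, formula (2) reads
$$A_\Psi=\Big[N\operatorname{tr}(H\bar S)+\operatorname{tr}\big(H(\bar R^{-1}-2\mathbb I+\bar R)\big)\Big]+\operatorname{tr}(\bar R^{-1}V).$$
The bracket is convex and invariant, so symmetrization does not increase it. Since $H\preceq v\mathbb I$ and $S_k^2\preceq S_k$, we have $0\preceq V\preceq v\bar R\bar S$. The last term therefore lies between $0$ and $v\operatorname{tr}\bar S$.

By (1), each diagonal entry of $P_k$ satisfies
$$1-\rho_j+\gamma\rho_j^2\ge\tfrac34\min(1,\gamma).$$
Also $\gamma b\le1$, so $\gamma b\le\max(1,b)\min(1,\gamma)$. Thus $\operatorname{tr}S_k\le c_b\operatorname{tr}P_k$, and $v\operatorname{tr}\bar S\le c_bA_\Psi(\xi)/N$. As $\operatorname{tr}\bar S$ is the same for $\xi$ and $\xi^{\rm sym}$, the claim follows.

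*Part b), upper bound.* The matrix $H$ is invariant and $S_k$ is equivariant under permutations of the treatments. So symmetrization preserves $a=\operatorname{tr}(H\bar S)$ and $\operatorname{tr}\bar R$. It also preserves inequalities of the form $\overline{SHS}\preceq\lambda\bar R$ or $\overline{RHR}\preceq\lambda\bar R$.

Suppose first that $\operatorname{tr}\bar R\ge1/3$. We have $\overline{SHS}\preceq T(\xi)\bar R$ for $\xi$, and hence for $\xi^{\rm sym}$. So all $t+1$ eigenvalues of $\bar R^{-1}\overline{SHS}$ for $\xi^{\rm sym}$ are at most $T(\xi)$. The smallest is also at most $\operatorname{tr}\overline{SHS}/\operatorname{tr}\bar R\le3a$. Therefore
$$A_\Psi(\xi^{\rm sym})\le(N+3)a+t\,T(\xi)\le t\,A_\Psi(\xi).$$

Suppose now that $\operatorname{tr}\bar R<1/3$. Then $A_\Psi(\xi)\ge Na\ge2\operatorname{tr}H$. Only the last term of (3) can increase under symmetrization. Let $\lambda$ be the largest eigenvalue of $\bar R^{-1}\overline{RHR}$ for $\xi$. This term is at least $\lambda$ for $\xi$ and at most $(t+1)\lambda$ for $\xi^{\rm sym}$. Since $R_kHR_k\preceq(\operatorname{tr}H)R_k$, we have $\lambda\le\operatorname{tr}H$. Hence
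$$A_\Psi(\xi^{\rm sym})\le(1+t/2)A_\Psi(\xi)\le t\,A_\Psi(\xi).$$

*Part b), sharpness.* For non-singular $M_k$ put $G_k=(M_k^{-1}+\mathbf D)^{-1}$ and $Q_k=M_k^{-1}G_k$. Then (2) becomes
$$A_\Psi=N\operatorname{tr}(L\bar Q\mathbf DL^\top)+\operatorname{tr}\big(\bar G^{-1}\,\overline{Q^\top L^\top LQ}\big).\tag{14}$$
This formula holds in every linear parametrization. It is continuous in $M_k^{-1}$ and $\mathbf D$ as long as all $M_k^{-1}+\mathbf D$ are positive definite.

We use the parameters $(\mu_i,\mu_i+\alpha_{1i},\dots,\mu_i+\alpha_{ti})$, for which $M_k=\operatorname{diag}(k)$ and $L=(-\mathbf 1\ \vdots\ \mathbb I_t)$. In these coordinates take the exchangeable matrix
$$\mathbf D=u\,zz^\top+\omega\mathbb I,\qquad z=(1,\eta,\dots,\eta)^\top,\qquad\eta,\omega>0.$$
Let the region consist of the $t$ relabellings of $(1;n',n,\dots,n)$. We index them by the treatment $j$ that is observed $n'$ times.

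Let $n'\to\infty$ and $\omega\to0$. The matrices $M_j^{-1}+\mathbf D$ have positive definite limits. In the limit, for $x=(y_0,\eta y_1,\dots,\eta y_t)^\top$,
$$x^\top G_jx=\frac{y_j^2}u+(y_0-y_j)^2+n\eta^2\sum_{l=1}^t(y_l-y_j)^2,\qquad Q_jx=x-y_jz.$$
Thus $Q_j\mathbf D=0$, and the first term of (14) vanishes.

For a design with the single regimen $j$ we have $Q_jG_j^{-1}Q_j^\top=M_j^{-1}$. Its value in (14) is therefore
$$\operatorname{tr}(LM_j^{-1}L^\top)=t+\frac{t-1}n.$$

For the unique symmetric design let also $\eta\to0$. In the coordinates $y$, the quadratic forms of $\bar G$ and $\overline{Q^\top L^\top LQ}$ converge to
$$\frac1t\sum_{j=1}^t\Big(\frac{y_j^2}u+(y_0-y_j)^2\Big)\qquad\text{and}\qquad\sum_{j=1}^t(y_0-y_j)^2.$$
The first form is positive definite. Relative to it, the second form has the eigenvalue $tu/(1+u)$ on the $(t-1)$-dimensional space $y_0=\sum_{j\ge1}y_j=0$. On the plane $y_1=\dots=y_t$ it has the eigenvalues $t$ and $0$. So (14) converges to
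$$t+\frac{t(t-1)u}{1+u}.$$
As $u,n\to\infty$, the ratio of the two values tends to $1/t$. ∎
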